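# Importance Sampled Convex Approximations of Ambiguous Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how far importance sampling can reduce the number of scenarios needed to approximate an ambiguous chance constrained convex program in $n$ variables. For a divergence ball with perturbed risk level $\nu$, the standard guarantee uses on the order of $n/\nu$ samples from the central distribution. We consider adaptive methods that access this distribution only through a simulator of *degree* $q$. Its likelihood ratios are nonnegative combinations of indicators of events, each determined by the constraint violations of at most $q$ trial decisions. For $n\ge4$, $e^{-n}\le\nu\le1/n$ and every $q\ge1$, we prove that the optimal worst-case sample size is $n^{\Theta(d)}$, where $d$ is the least positive integer with $\binom{d+q}{q+1}\ge\log_n(1/\nu)$. In this range, the logarithm of the sample size has order $(\ln\nu^{-1})^{1/(q+1)}(\ln n)^{q/(q+1)}$ for each fixed $q$. At $\nu=e^{-n}$, polynomially many scenarios suffice if and only if the degree grows at least as a power of $n$. For a relative entropy ball of fixed radius and risk level $\epsilon$, degree $O(\epsilon^{-1/2})$ gives a feasible solution from a number of scenarios polynomial in $n$ and $1/\epsilon$. Its cost is at most the optimal value at a slightly smaller risk level, provided that level is attainable.**

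***Index Terms*—Chance constraints, distributional ambiguity, importance sampling, sample complexity, lower bounds.**

## I. Introduction

An *ambiguous chance constrained program* (ACCP) has the form

$$
\begin{aligned}
\text{minimize}\quad & c^\top x\\
\text{subject to}\quad & x\in\mathcal X,\\
&\mathbb P\{f(x,\delta)>0\}\le\epsilon\quad\forall\,\mathbb P\in\mathcal P .
\end{aligned}\tag{1}
$$

Throughout, $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, and $f$ is measurable, and closed and convex in $x$ for every $\delta\in\Delta$. The ambiguity set $\mathcal P$ is a ball of radius $r$ around a central distribution $\mathbb P_0$.

Tseng, Bitar and Tang [1], following Erdoğan and Iyengar [2], approximate (1) by enforcing the constraint on scenarios drawn from $\mathbb P_0$. They replace $\epsilon$ by a smaller *perturbed risk level* $\nu$ and apply the scenario theory of [3], [4], which gives a sample size of order $n/\nu$. They observe that this requirement is very sensitive to the choice of distance. For relative entropy it exceeds $e^{r/\epsilon}$, so ordinary radii and risk levels are already out of reach. The collapse of $\nu$ at small risk levels is documented further in [5].

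The cause is that $\mathbb P_0$ rarely produces the scenarios to which other members of $\mathcal P$ give substantial weight. It is therefore natural to sample from other distributions. Large savings are known under structural assumptions, such as concentration with constraints affine in the uncertainty [6], Bernoulli inputs [7], heavy tails [8], or a parametric ambiguity set [9]. Decision scaling [10] obtains savings under tail and homogeneity conditions. A main attraction of the scenario approach, however, is that it needs only convexity. We ask what importance sampling can achieve at that level of generality.

The answer depends on what can be simulated. A worst-case distribution for one decision reweights $\mathbb P_0$ according to whether that decision fails. A more capable simulator can condition on the simultaneous failure of two decisions, or of $q$ decisions, typically at a cost that grows exponentially in $q$. We call $q$ the degree of the simulator and determine how it trades off against the sample size.

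### A. Contribution and Organization

Our main result, Theorem 1, concerns divergence balls with $n\ge4$ and $e^{-n}\le\nu\le1/n$. For every $q\ge1$, the worst-case number of scenarios needed with a simulator of degree $q$ is $n^{\Theta(d)}$, where

$$
d=\min\left\{j\ge1:\ \binom{j+q}{q+1}\ge\frac{\ln(1/\nu)}{\ln n}\right\}.\tag{2}
$$

The constants are absolute, so the result also applies when $q$ grows with $n$.

In Section II we define the sampling model and give a nested scheme of sampled convex programs that attains the upper bound. Its guarantees on feasibility and cost hold for all $n$ and $\nu$. In Section III we give a lower bound for all adaptive randomized methods in the model and derive Theorem 1. Section IV lists open questions. Proofs are in the Appendix.

### B. Notation

Let $[k]=\{1,\dots,k\}$, and let $\mathbb E_0$ denote expectation under $\mathbb P_0$. Define

$$
V(x)=\{\delta:f(x,\delta)>0\},\qquad v(x)=\mathbb P_0\{V(x)\},
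$$

$$
J(\alpha)=\min\{c^\top x:x\in\mathcal X,\ v(x)\le\alpha\}.
$$

We set $J(\alpha)=\infty$ if there is no feasible point. Otherwise the minimum is attained, because $v$ is lower semicontinuous by Fatou's lemma. Ties in convex programs are broken by minimizing $(c^\top x,x_1,\dots,x_n)$ lexicographically.

## II. Importance Sampled Convex Programs

### A. Ambiguity Set

We take $\mathcal P=\{\mathbb P:\rho(\mathbb P,\mathbb P_0)\le r\}$, where $\rho$ is a $\phi$-divergence. This includes the total variation, Hellinger, relative entropy and $\chi^2$ balls of [1].

We recall a known reduction [11], [12]. Let $\pi(\alpha)$ be the largest $p$ for which the divergence of Bernoulli$(p)$ from Bernoulli$(\alpha)$ is at most $r$. The function $\pi$ is continuous and nondecreasing. Data processing gives $\mathbb P\{A\}\le\pi(\mathbb P_0\{A\})$ for all $\mathbb P\in\mathcal P$. If $0<\mathbb P_0\{A\}<1$, a mixture of $\mathbb P_0\{\cdot\mid A\}$ and $\mathbb P_0\{\cdot\mid A^c\}$ attains equality.

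Assume $\pi(0)<\epsilon<1$, and define $\nu=\max\{\alpha:\pi(\alpha)\le\epsilon\}>0$. Then

$$
x\in\mathcal X\text{ is feasible for (1)}\iff v(x)\le\nu .\tag{3}
$$

The level $\nu$ does not depend on $\mathbb P_0$. We write $\ell=\ln(1/\nu)$.

Our feasibility guarantee uses only the implication from right to left in (3). It therefore extends to any ambiguity set with a positive perturbed risk level. By [1, Appendix A], it also extends to Prokhorov balls with $r<\epsilon$, on taking $\nu=\epsilon-r$ and replacing $f(x,\delta)$ by its supremum over the ball of radius $r$ around $\delta$.

### B. Sampling Model

A *query of degree $q$* consists of trial decisions $y_1,\dots,y_W\in\mathcal X$ and a weight function

$$
w=\sum_i a_i\mathbf 1_{E_i},\qquad a_i\ge0.\tag{4}
$$

Each $E_i$ is an intersection of at most $q$ sets, each of the form $V(y_j)$ or $V(y_j)^c$. The empty intersection is $\Delta$. The simulator returns one fresh scenario from the distribution $\mathbb Q_w$ given by

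$$
\frac{d\mathbb Q_w}{d\mathbb P_0}=\frac{w}{\mathbb E_0w}.
$$

If $\mathbb E_0w=0$, it returns a null symbol.

Degree zero is the sampling scheme of [1]. The worst-case mixtures of Section II-A, with $A=V(y)$, have degree one. To see why degree measures the difficulty of simulation, suppose that each $V(y)$ is a union of $m$ failure modes whose $q$-fold intersections can be measured and sampled. The simultaneous failure of $q$ decisions is then a union of $m^q$ such intersections, and the method of [13] samples it in at most $m^q$ trials on average.

A *method of degree $q$* knows $\mathcal X,c,f$ and $\nu$, and learns about $\mathbb P_0$ only through queries of degree $q$. It may be adaptive and randomized, and it outputs a point of $\mathcal X$. The number $W$ of trial decisions per query must have a finite bound depending only on $(n,\nu,q)$. This bound may be arbitrarily large. We count queries and place no limit on computation.

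### C. Probabilistic Guarantees for a Nested Scheme

Fix $q\ge1$ and put $b=q(n+1)+1$. A *center* of $y_1,\dots,y_b$ is a point in the convex hull of every $b-q$ of them. Any $n+1$ such subfamilies share a member, so a center exists by Helly's theorem. We use the lexicographically least one. By convexity, a center $x$ satisfies

$$
\delta\in V(x)\ \Longrightarrow\ \delta\in V(y_s)\text{ for at least }q+1\text{ indices }s.\tag{5}
$$

Given a depth $L\ge1$ and $\beta\in(0,1)$, set

$$
G=\binom{L+q}{q},\quad
\eta=\frac{(\nu/2)^{1/G}}{b^{L}},\quad
\kappa=\frac{\nu}{2(q+1)^L},\quad
N=\left\lceil\frac{2(n+1)Gb^L}{\beta\eta}\right\rceil .
$$

The following procedure takes a height $h$ and a list $\mathcal W$ of pairs $(w,p)$. Here $w$ is a weight of degree at most $q-p$, so $p$ is the degree still available.

**Procedure** $\mathrm{Solve}(h,\mathcal W)$.

- If $h=0$, draw $N$ scenarios from $\mathbb Q_{w+\kappa}$ for each $(w,p)\in\mathcal W$. Return the minimizer of $c^\top x$ over $\mathcal X$ subject to the constraints for these scenarios. If this program is infeasible, the scheme stops and fails.
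- If $h\ge1$, compute $y_1,\dots,y_b$ in order and return their center. Here $y_s=\mathrm{Solve}(h-1,\mathcal W_s)$, where, with $Z_s=\sum_{i\le s}\mathbf 1_{V(y_i)}$,

$$
\mathcal W_s=\left\{\left(w\binom{Z_{s-1}}{j},\ p-j\right):(w,p)\in\mathcal W,\ 0\le j\le p\right\}.
$$

The output of the scheme is $\hat x=\mathrm{Solve}(L,\{(1,q)\})$.

The function $\binom{Z_{s-1}}j$ is the sum of the indicators of all $j$-fold intersections of $V(y_1),\dots,V(y_{s-1})$. Hence every query has degree $q$ and involves at most $Lb$ decisions. A list at height zero has one entry for each tuple of nonnegative integers $(j_1,\dots,j_L)$ with sum at most $q$, which makes $G$ entries. The total number of scenarios is thus at most $T=b^LGN$.

**Proposition 1.** Let $n,q,L\ge1$ and $\nu,\beta\in(0,1)$. Then

$$
T\le\frac{5(n+1)}{\beta}\,G^2\,b^{3L}\,\nu^{-1/G}.\tag{6}
$$

Put $\Gamma=3b^{q+L}/\nu$ and $\alpha=\beta/(2T\Gamma)$. If $J(\alpha)<\infty$, then with probability at least $1-\beta$ the scheme returns a point with

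$$
v(\hat x)\le\nu\qquad\text{and}\qquad c^\top\hat x\le J(\alpha).
$$

The proof is in Appendix A. Each $y_s$ is chosen to fail rarely on the scenarios where its predecessors fail together. The probability of many simultaneous failures is then bounded by a product of small factors, and (5) transfers this bound to the center. The exponents add according to Pascal's rule, which produces the binomial coefficient $G$.

For relative entropy, the gap between $\alpha$ and $\nu$ corresponds to only a small change in $\epsilon$. The next result is proved in Appendix B.

**Corollary 1.** Let $\mathcal P$ be a relative entropy ball of radius $r>0$, and let $0<\epsilon\le1/2$. With $L=2$ and $q=\lceil\sqrt\ell\,\rceil=O(\epsilon^{-1/2})$, the scheme uses $O(n^7\epsilon^{-5})$ scenarios. There is a level $\epsilon'<\epsilon$ with

$$
\epsilon/\epsilon'=1+O\big(\sqrt\epsilon\,\ln(n/\epsilon)\big)
$$

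such that the following holds whenever (1) is feasible at level $\epsilon'$. With probability at least $1-\beta$, the output is feasible at level $\epsilon$ and costs no more than the optimal value at level $\epsilon'$. The implied constants depend only on $r$ and $\beta$.

In this case the scenarios can also be drawn from members of the ambiguity set. Each sampling distribution $\mathbb Q$ has density at most $\Gamma$ with respect to $\mathbb P_0$. By convexity of relative entropy, $(1-t)\mathbb P_0+t\mathbb Q\in\mathcal P$ for $t=\min\{1,r/\ln\Gamma\}$. The proof of Proposition 1 applies to these mixtures if $N$ is increased to $\lceil N/t\rceil$ and $T$ is increased accordingly.

### D. Comparison with the Literature

Logarithmic dependence on the rarity of constraints is not new when the weights are unrestricted. Clarkson's algorithm [14] solves a linear program with $m$ constraints in $O(n\ln m)$ expected rounds of $O(n^2)$ weighted samples. Its weights are products over past iterates, so their degree grows with the number of rounds. Głuch and Urbanke [15] learn a class of finite VC dimension to error $\nu$ from a number of random counterexamples polylogarithmic in $1/\nu$. Their queries are built from majority votes, which need not correspond to any decision. Our question is what remains possible when the degree is limited.

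Recursion over filtered distributions goes back to Schapire's boosting construction [16]. Iterated Radon points appear in [17], and convex aggregation is combined with boosting in [18]. The scheme above builds on these ideas and adds the allocation of degree across levels. Functions of the form (4) are known in complexity theory as conical juntas [19].

As for lower bounds, hiding information that must be discovered in sequence is a classical device in oracle complexity [20]. It is also known that no deterministic method solves all linear programs with a number of calls to an adversarial separation oracle bounded in terms of the dimension alone [21]. Here the answers must come from one fixed distribution, and the relevant constraints must have probability greater than $\nu$.

## III. Limits of Importance Sampling

### A. A Lower Bound for Adaptive Methods

The binomial coefficient of Proposition 1 also appears in the lower bound.

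**Proposition 2.** Let $q,D\ge1$ and $k\ge2$ be integers with $2kD\le n$, and suppose that

$$
\nu\le\left(10\,(2k^D)^{q+1}\right)^{-\binom{D+q}{q}}.\tag{7}
$$

For every method of degree $q$ that makes fewer than $k^D$ queries, there is an instance with $c=0$, finite $\Delta$ and $J(0)<\infty$ on which its output is infeasible for (1) with probability at least $4/5$.

The proof is in Appendix C. Constraints are placed on the nodes of a $k$-ary forest of height $D$, and each carries a random secret. A trial decision that violates a constraint far ahead of those already seen will, with high probability, also violate one of its children. A scenario is an intersection of at most $q$ constraints, and its probability falls steeply with their heights. A query of degree $q$ then almost always reveals at most one new secret. Only $\binom{D+q}{q}$ probability levels are needed, one for each multiset of at most $q$ heights.

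These instances have very thin feasible sets. The result therefore does not conflict with cutting plane guarantees that depend on a condition number.

### B. Sample Size Requirements

Define $N^*(n,\nu,q)$ as the least $T$ for which some method of degree $q$, making at most $T$ queries, satisfies

$$
\Pr\{v(\hat x)\le\nu\ \text{ and }\ c^\top\hat x\le J(0)\}\ge2/3
$$

on every instance in $\mathbb R^n$ with $J(0)<\infty$. This is the guarantee that a sampled convex program provides.

**Theorem 1.** There are absolute constants $c_0,C_0>0$ such that the following holds. Let $n\ge4$, $e^{-n}\le\nu\le1/n$ and $q\ge1$, and define $d$ by (2). Then

$$
c_0\,n^{d/128}\ \le\ N^*(n,\nu,q)\ \le\ n^{C_0d}.
$$

The lower bound holds even if only feasibility is required.

**Corollary 2.**

(a) For each fixed $q\ge1$, as $n\to\infty$ and uniformly for $e^{-n}\le\nu\le1/n$,

$$
\ln N^*(n,\nu,q)=\Theta\left(\ell^{\frac1{q+1}}(\ln n)^{\frac q{q+1}}\right).
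$$

(b) For a sequence $q_n\ge1$, the quantity $N^*(n,e^{-n},q_n)$ is bounded by a polynomial in $n$ if and only if $q_n\ge n^{\gamma}$ for some $\gamma>0$ and all large $n$.

Both results are proved in Appendix D. By part (a), when $\ell/\ln n\to\infty$, each additional unit of degree reduces the sample size by more than any fixed power. By part (b), no fixed degree makes it polynomial in $n$ and $\ell$.

Part (a) also holds for a simulator that can only condition on a single event $E_i$ as in (4). At height zero, one draws a separate batch for each nonnull intersection of at most $q$ of the violation sets in use. There are at most $(Lb+1)^q$ of these. Enlarging $N$ to cover the union bound and summing over intersections gives (8) below. The total number of queries grows by a factor $n^{O(q)}$.

## IV. Conclusion

For $e^{-n}\le\nu\le1/n$, the degree of the simulator determines the worst-case sample size of an ACCP over a divergence ball, up to a constant factor in the exponent. Three questions are not settled here. When $\nu$ is much smaller than $e^{-n}$, Proposition 1 still applies, but we do not claim that it is optimal. Our hard instances impose several inequalities per scenario, so a single affine inequality might permit a better dependence on $q$. Finally, the lower bound uses the nonnegativity of the coefficients in (4). It does not cover weights such as the square of a signed combination of violation indicators.

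## Appendix

### A. Proof of Proposition 1

We use a version of the leave-one-out bound of [3] that allows infeasible samples.

**Lemma 1.** Let $\mathcal K\subseteq\mathcal X$ be closed and convex. Let $x_N$ minimize $c^\top x$ over $\mathcal K$ subject to $N$ independent scenarios from $\mathbb Q$, and set $V(x_N)=\emptyset$ if this program is infeasible. Then $\mathbb E\,\mathbb Q\{V(x_N)\}\le(n+1)/(N+1)$.

*Proof.* Draw $N+1$ scenarios. Call $i$ *essential* if the solution $x^{(i)}$ computed without scenario $i$ exists and violates it. By exchangeability, it suffices to show that at most $n+1$ indices are essential.

Suppose that $n+2$ are. Radon's theorem splits them into two groups whose solutions have a common convex combination $z$. Each scenario is satisfied by all solutions in a group that does not contain its index. Hence $z$ satisfies all $N+1$ constraints. In the lexicographic order, $z$ is no larger than the largest of these $n+2$ solutions, say $x^{(i)}$. Optimality forces $z=x^{(i)}$, although $x^{(i)}$ violates scenario $i$. This is a contradiction. ∎

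Inequality (6) follows by substituting the parameters and using $2^{1/G}\le2$.

*Cost.* Each weight in a list is at most $b^q$. Thus every sampling distribution has density at most $1+b^q/\kappa\le\Gamma$. Let $x^*$ attain $J(\alpha)$. Each draw lies in $V(x^*)$ with conditional probability at most $\Gamma\alpha$. With probability at least $1-\beta/2$, therefore, $x^*$ satisfies every drawn scenario. On this event all sampled programs are feasible, and their solutions cost at most $J(\alpha)$. The same cost bound holds for the centers, which are convex combinations of these solutions.

*Feasibility.* Consider a call at height zero and an entry $(w,p)$ of its list. Condition on the past and on the other batches of that call, and include the constraints of those batches in $\mathcal K$. By Lemma 1 and Markov's inequality, the call returns a point $x$ with $\mathbb Q_{w+\kappa}\{V(x)\}>\eta$ with probability at most $(n+1)/(N\eta)$. There are at most $b^LG$ pairs of a call and an entry. Hence, with probability at least $1-\beta/2$, every point returned at height zero satisfies

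$$
\mathbb E_0[w\mathbf 1_{V(x)}]\le\eta\,\mathbb E_0w+\eta\kappa\tag{8}
$$

for every entry of its list.

Suppose that both events occur. We claim that every call $\mathrm{Solve}(h,\mathcal W)$ returns a point $x$ with

$$
\mathbb E_0[w\mathbf 1_{V(x)}]\le(b^h\eta)^{\binom{h+p}{p}}\,\mathbb E_0w+(q+1)^hb^h\eta\kappa\tag{9}
$$

for all $(w,p)\in\mathcal W$. For $h=0$ this is (8).

For $h\ge1$, fix $(w,p)$ and put $m_j=\mathbb E_0\big[w\binom{Z_b}{j}\big]$. Pascal's rule gives

$$
m_{j+1}=\sum_{s=1}^b\mathbb E_0\left[w\binom{Z_{s-1}}{j}\mathbf 1_{V(y_s)}\right].
$$

For $0\le j\le p$, apply the induction hypothesis to the entry $\big(w\binom{Z_{s-1}}j,\,p-j\big)$ of $\mathcal W_s$. Since $Z_{s-1}\le Z_b$ and each exponent is at least one, we obtain

$$
m_{j+1}\le(b^h\eta)^{\binom{h-1+p-j}{p-j}}m_j+(q+1)^{h-1}b^h\eta\kappa .
$$

Now $b^h\eta\le1$ and $\sum_{j=0}^p\binom{h-1+p-j}{p-j}=\binom{h+p}{p}$. Iterating over the $p+1\le q+1$ values of $j$ bounds $m_{p+1}$ by the right side of (9). By (5), $\mathbf 1_{V(x)}\le\binom{Z_b}{p+1}$, and the claim follows.

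Taking $h=L$ and $(w,p)=(1,q)$ gives

$$
v(\hat x)\le(b^L\eta)^G+(q+1)^L\kappa=\nu.\qquad∎
$$

### B. Proof of Corollary 1

For relative entropy, $\nu<\epsilon$ solves

$$
\epsilon\ln\frac{\epsilon}{\nu}+(1-\epsilon)\ln\frac{1-\epsilon}{1-\nu}=r.
$$

The second term lies in $[-\epsilon,0]$. Therefore

$$
\frac r\epsilon+\ln\frac1\epsilon\ \le\ \ell\ \le\ \frac r\epsilon+\ln\frac1\epsilon+1.\tag{10}
$$

The chosen parameters satisfy $\ell/2\le G=O(1/\epsilon)$ and $b=O(n\epsilon^{-1/2})$. Thus (6) gives $T=O(n^7\epsilon^{-5})$, and

$$
A:=\ln(\nu/\alpha)=\ln(6Tb^{q+2}/\beta)=O\big(\epsilon^{-1/2}\ln(n/\epsilon)\big).
$$

Define $\epsilon'$ by $r/\epsilon'=r/\epsilon+A+1$. Then $\epsilon/\epsilon'$ has the stated order. By (10), the perturbed risk level $\nu'$ associated with $\epsilon'$ satisfies $\ln(1/\nu')\ge\ell+A$. Hence $\nu'\le\alpha$ and $J(\alpha)\le J(\nu')$. The result follows from Proposition 1 and (3). ∎

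### C. Proof of Proposition 2

Let $\mathcal F_0$ be the empty forest. The forest $\mathcal F_D$ has $k$ roots, and the children of each root are the roots of its own copy of $\mathcal F_{D-1}$. Write $h(u)$ for the height of node $u$, with leaves at height one. Number the nodes $1,\dots,S$ in postorder: the first copy, the first root, the second copy, the second root, and so on. Then $k^D\le S<2k^D$.

Put

$$
R=\{(s,z)\in\mathbb R^2:s^2\le z\le1\},\qquad\mathcal X_D=R^{kD}.
$$

For $\sigma\in(-1,1)^{kD}$, let $\bar\sigma\in\mathcal X_D$ be the point with coordinate pairs $(\sigma_i,\sigma_i^2)$.

**Lemma 2.** Let $D,K\ge1$, and let $U\subseteq(-1,1)^{kD}$ be nonempty and open. For each $\theta\in[K]^S$ there are affine functions $F_u$ and Borel sets $O_u\subseteq\mathcal X_D$, $u\in[S]$, such that $F_u$ and $O_u$ depend only on $\theta_1,\dots,\theta_u$ and the following hold.

(a) Some $\sigma\in U$ satisfies $F_u(\bar\sigma)<0$ for all $u$.

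(b) For fixed $\theta_1,\dots,\theta_{u-1}$, the $K$ sets $O_u$ obtained by varying $\theta_u$ are disjoint.

(c) Let $u\ge2$, $\gamma\ge0$ and $x\in\mathcal X_D\setminus O_{u-1}$. If $F_{u'}(x)\le\gamma$ for every child $u'$ of $u$, then $F_u(x)\le\gamma$.

(d) If $x\in\mathcal X_D\setminus O_S$, then $F_u(x)>1$ for some root $u$.

One may think of $O_u$ as the set of decisions that correctly guess the secret $\theta_u$.

*Proof.* We use induction on $D$. When $D=1$, the steps involving copies of $\mathcal F_{D-1}$ are omitted. Shrink $U$ to a product $U_1\times I_1\times\dots\times I_k$, where $U_1$ is open and the $I_i$ are open intervals. Write $x=(x',(s_1,z_1),\dots,(s_k,z_k))$ with $x'\in\mathcal X_{D-1}$.

For $i=1,\dots,k$ in order, apply the induction hypothesis with the set $U_i$ to copy $i$, using the secrets of that copy. This gives functions $F^i_u(x')$ and sets $O_u$, which we regard as cylinders in $\mathcal X_D$. Define

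$$
U_{i+1}=\{\sigma\in U_i:F^i_u(\bar\sigma)<0\text{ for all }u\text{ in copy }i\}.
$$

This set is nonempty and open, and depends only on the secrets of the first $i$ copies. Only finitely many functions arise as $\theta$ varies. Choose a constant $M\ge1$, independent of $\theta$, that bounds all of them from above on $\mathcal X_{D-1}$.

Let $u_i$ be the $i$th root. For a sufficiently small $\xi>0$, fix $K$ points in each $I_i$ at mutual distance at least $2\xi$. Let $\tau_i$ be the point of $I_i$ selected by $\theta_{u_i}$. Set $H_0=0$ and

$$
O_{u_i}=\{x\in\mathcal X_D:|s_i-\tau_i|<\xi\},\qquad
H_i(x)=\frac{M}{\xi^2}\,(z_i-2\tau_is_i+\tau_i^2).
$$

The function $H_i$ is affine. Since $z_i\ge s_i^2$, it is nonnegative on $\mathcal X_D$ and at least $M$ outside $O_{u_i}$. Choose $a\in(0,1]$ such that $aH_i\le1$ on $\mathcal X_D$ for all $i$ and $\theta$. Define

$$
\tilde F_u=F^i_u-H_{i-1}\quad(u\text{ in copy }i),\qquad
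\tilde F_{u_i}=aH_i-H_{i-1}.
$$

The required dependence on the secrets and property (b) hold by construction. For $\sigma'\in U_{k+1}$ and $\sigma=(\sigma',\tau_1,\dots,\tau_k)$, all the $H_i$ vanish at $\bar\sigma$. Hence every $\tilde F_u(\bar\sigma)\le0$.

We verify (c) for the functions $\tilde F_u$. Let $u$ belong to the tree rooted at $u_i$, and put $\gamma'=\gamma+H_{i-1}(x)\ge0$. There are three cases.

- Suppose $u$ is the first node of that tree. Then $i\ge2$ and $u-1=u_{i-1}$. Hence $H_{i-1}(x)\ge M$ and $\tilde F_u(x)\le0$.
- Suppose $u$ is a later node of copy $i$. The conclusion is property (c) of that copy at level $\gamma'$.
- Suppose $u=u_i$ and $D\ge2$. Then $u-1$ is the last node of copy $i$. By property (d) of that copy, some child $u'$ of $u$ has $1<F^i_{u'}(x')\le\gamma'$. Thus $aH_i(x)\le1<\gamma'$, which gives $\tilde F_u(x)\le\gamma$.

Finally, let $\gamma_*=a^k/(2k)$. If $\tilde F_{u_i}(x)\le\gamma_*$ for all $i$, then $H_i(x)\le(\gamma_*+H_{i-1}(x))/a$ for all $i$. It follows that $H_k(x)\le k\gamma_*a^{-k}<M$, so $x\in O_{u_k}=O_S$.

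The functions $F_u=2\tilde F_u/\gamma_*-1$ therefore satisfy (a) and (d). They inherit (c), because $F_u\le\gamma$ is equivalent to $\tilde F_u\le\gamma_*(1+\gamma)/2$. ∎

*The instances.* Fix a method that makes fewer than $k^D$ queries, each with at most $W$ trial decisions. Apply Lemma 2 with $K=10(WS^2+1)$. Take $c=0$ and $\mathcal X=\mathcal X_D$, embedded in $\mathbb R^n$. Define

$$
C_u=\{x\in\mathcal X:F_{u'}(x)\le0\text{ for all }u'\text{ in the subtree rooted at }u\}.
$$

The set $C_u$ depends only on $\theta_1,\dots,\theta_u$, and $C_u\subseteq C_{u'}$ for every child $u'$ of $u$. For $u\ge2$ and $x\in\mathcal X$, property (c) with $\gamma=0$ gives

$$
x\notin O_{u-1},\ x\notin C_u\quad\Longrightarrow\quad x\notin C_{u'}\text{ for some child }u'\text{ of }u.\tag{11}
$$

Call $I\subseteq[S]$ a *bundle* if $|I|\le q$, and let $C_I=\bigcap_{u\in I}C_u$, with $C_\emptyset=\mathcal X$. There are at most $m=(S+1)^q$ bundles. Let $\Delta$ index the distinct sets $C_I$ that occur for any $\theta$, and let $f(x,\delta)$ be the distance from $x$ to the set indexed by $\delta$. Thus $\Delta$ and $f$ do not depend on $\theta$. We identify each scenario with its set.

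Give bundle $I$ the score $\sum_{u\in I}(q+1)^{h(u)}$. There are at most $G'=\binom{D+q}{q}$ distinct scores. Let $\operatorname{rk}(I)\in\{0,\dots,G'-1\}$ be the position of its score in increasing order. Put $B=10Sm$. Define $\mathbb P_0$ by drawing $I$ with probability proportional to $B^{-\operatorname{rk}(I)}$ and returning $C_I$.

By (a), $J(0)<\infty$. Only the empty bundle has rank zero, so the normalizing sum is at most $1+m/B<2$. Every bundle therefore has probability greater than $B^{-G'}$, which is at least $\nu$ by (7). Property (d) now gives

$$
x\in\mathcal X\setminus O_S\quad\Longrightarrow\quad v(x)>\nu.\tag{12}
$$

*What one query reveals.* Fix $t\ge1$. Call a bundle *early* if it is contained in $[t]$, and *late* otherwise. Suppose that no trial decision of a query lies in any $O_u$ with $u\ge t$.

Let $E$ be one of the events in its weight (4). It requires some trial decisions to lie outside the scenario set and others to lie inside, with at most $q$ requirements in all. We claim that if a late bundle $I$ satisfies $E$, then so does a bundle of smaller rank.

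Pick $u\in I$ with $u>t$. For each decision $y$ required to lie outside, select a node of $I$ whose set excludes $y$. If the selected node is $u$, replace it by a child whose set excludes $y$, which exists by (11). The selected nodes form a bundle $I'$, and $C_{I'}$ excludes all the decisions required to lie outside. Moreover $C_{I'}\supseteq C_I$, so $C_{I'}$ contains all those required to lie inside. Thus $I'$ satisfies $E$. In passing from $I$ to $I'$, we removed $u$ and added at most $q$ nodes of height $h(u)-1$. The score strictly decreases, which proves the claim.

Consequently, if any bundle satisfies $E$, those of least rank are early, and every late one is less likely by a factor of at least $B$. The probability of the late bundles satisfying $E$ is therefore at most $m/B$ times that of the early ones.

The coefficients in (4) are nonnegative, so the same ratio bound holds after weighting by $w$. Deleting all late bundles thus changes the distribution of the answer by at most $m/B=1/(10S)$ in total variation. It does not change whether the answer is null.

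*Coupling.* Choose $\theta$ uniformly from $[K]^S$. In the *truncated run*, the $t$th query is answered using only bundles contained in $[t]$. That answer depends on $\theta$ only through $\theta_1,\dots,\theta_t$. Hence the $t$th query is determined by $\theta_1,\dots,\theta_{t-1}$ and independent randomness. By (b), each of its trial decisions lies in a given $O_u$, $u\ge t$, with probability at most $1/K$. There are at most $S-1$ queries, so the output likewise lies in $O_S$ with probability at most $1/K$. The union of all these events has probability at most $(WS^2+1)/K=1/10$.

Couple the true and truncated runs one answer at a time. The probability that they separate before any of these events occurs is at most $S/(10S)=1/10$. With probability at least $4/5$, the true output therefore lies outside $O_S$ and is infeasible by (12) and (3). This bound holds on average over $\theta$, and hence for some $\theta$. ∎

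### D. Proofs of Theorem 1 and Corollary 2

Put $\lambda=\ell/\ln n$, so that $1\le\lambda\le n$.

*Upper bound.* Suppose first that $q\le n$. Apply Proposition 1 with $L=d$ and $\beta=1/3$, noting that $J(\alpha)\le J(0)$. We have

$$
G=\frac{q+1}{d}\binom{d+q}{q+1}\ge\frac\lambda d,
$$

so $\nu^{-1/G}\le n^d$. Also $G\le(q+1)^d\le b^d$ and $b\le n^3$. Inequality (6) gives $T\le n^{O(d)}$. If $q>n$, use the scheme of degree $n$, for which the integer in (2) is at most two.

*Lower bound for $d\ge33$.* Take $k=\lfloor\sqrt n\rfloor\ge2$ and $D=\lfloor(d-1)/16\rfloor\ge2$. Minimality of $d$ gives

$$
\binom d2\le\binom{d-1+q}{q+1}<\lambda\le n.
$$

Hence $d-1\le\sqrt{2n}$ and $2kD\le n$.

Next we use the identity $\binom{j+q}{q}=\prod_{i=1}^j(1+q/i)$, together with $d-1\ge16D$ and

$$
\left(1+\frac q{2D}\right)^D\ge\left(1+\frac q4\right)^2\ge\frac{(q+1)(q+2)}{16}.
$$

These give

$$
\begin{aligned}
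\lambda&>\frac{d-1}{q+1}\binom{d-1+q}{q}\\
&\ge\frac{16D}{q+1}\left(1+\frac q{2D}\right)^D\binom{D+q}{q}
\ \ge\ (q+2)D\binom{D+q}{q}.
\end{aligned}
$$

Since $10(2k^D)^{q+1}\le n^{(q+2)D}$, condition (7) holds. Finally, $k\ge n^{1/4}$ and $D\ge d/32$, so Proposition 2 yields $N^*\ge k^D\ge n^{d/128}$.

*Lower bound for $d\le32$.* Let $\mathcal X=[-1,1]^n$, $c=0$ and $m=\lfloor n/2\rfloor$. Let $\Delta$ index the $2m$ constraints $\pm x_i\ge1/2$, $i\in[m]$. Draw $\sigma\in\{-1,1\}^m$ uniformly, and let $\mathbb P_0$ be uniform on the constraints $\sigma_ix_i\ge1/2$. Since $1/m>\nu$, a decision is feasible for at most one $\sigma$.

Each query has at most $n+1$ possible answers. Once its internal randomness is fixed, a method with $T$ queries thus has at most $(n+1)^T$ possible outputs. Its probability of success is at most $(n+1)^T2^{-m}$. Therefore

$$
N^*\ge\frac{m\ln2-\ln(3/2)}{\ln(n+1)}\ge c_0n^{1/4}\ge c_0n^{d/128}.
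$$

This proves Theorem 1. ∎

For Corollary 2(a), the inequalities

$$
\frac{j^{q+1}}{(q+1)!}\le\binom{j+q}{q+1}\le j^{q+1}
$$

show that $d=\Theta(\lambda^{1/(q+1)})$ for fixed $q$, and Theorem 1 applies.

For (b), Theorem 1 shows that $N^*$ is polynomially bounded exactly when $d$ is bounded. Here $\lambda=n/\ln n$, and

$$
\frac{(q+2)^{j-1}}{(j-1)!}\le\binom{j+q}{q+1}\le(q+2)^{j-1}.
$$

Hence $d$ is bounded exactly when $q_n$ is eventually at least a fixed positive power of $n$. ∎
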